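# HOW MANY EQUAL DIVISIONS DOES AN OPTIMAL HISTOGRAM NEED?

Claude

*Autonomous unpublished manuscript*

Kogure showed that, for a smooth density, two rounds of division into equal parts give histogram cells whose mean integrated squared error (MISE) is asymptotically the least possible. We determine how far this extends. Consider densities on $[0,1]$ whose variation on $[x,1]$ is $O(x^{\alpha-1})$, where $3/4<\alpha\le1$. Kogure's formula for the least MISE remains true, and $r$ rounds attain it throughout the class if and only if $(2\alpha-1)(1+\alpha+\dots+\alpha^{r-1})>2$. Thus bounded variation requires exactly three rounds, and the number required is unbounded as $\alpha\downarrow3/4$. Two rounds suffice for a density of bounded variation with no singular continuous part. We also treat step densities with heights and jumps bounded away from zero and infinity. For one jump at a uniformly distributed position, the least MISE after two rounds has exact order $n^{-4/5}(\log n)^{\delta/5}(\log\log n)^{3/10}$ in probability, where $\delta=0.086\ldots$ is the exponent in the multiplication table problem.

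*AMS subject classifications.* Primary 62G07; secondary 41A25, 11K60.

*Key words and phrases.* Histogram, locally equisized cells, lower bound, bounded variation, multiplication table.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ on $I=[0,1]$. Write $F$ for their distribution and $F_n$ for the empirical distribution. A partition $Q$ of $I$ into intervals of positive length defines the histogram $H_n(\cdot|Q)$, whose height on a cell $C$ is $F_n(C)/|C|$. Its loss and risk are

$$\mathrm{ISE}(n,Q):=\int_I\big(H_n(x|Q)-f(x)\big)^2dx,\qquad \mathrm{MISE}(n,Q):=E[\mathrm{ISE}(n,Q)].$$

Let $R(n)$ be the infimum of the risk over all partitions. For twice continuously differentiable $f$, Kogure (1987) proved that

$$R(n)=\big(K(f)+o(1)\big)n^{-2/3},\qquad K(f):=\int_I\kappa(x)\,dx,\qquad \kappa:=\tfrac32\,6^{-1/3}|ff'|^{2/3}.\tag{1.1}$$

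He also proved that the infimum is asymptotically attained by a partition of locally equisized cells (POLEC). Such a partition cuts $I$ into equal blocks and then cuts each block into equal cells.

This construction can be repeated. Put $\mathscr P_0:=\{\{I\}\}$. A member of $\mathscr P_r$ is obtained from a member of $\mathscr P_{r-1}$ by dividing every cell into finitely many equal parts. The number of parts may be one and may vary from cell to cell. We call $r$ the *depth* and put

$$R_r(n):=\inf_{Q\in\mathscr P_r}\mathrm{MISE}(n,Q).$$

Depth one gives the common cell width studied by Scott (1979) and by Freedman and Diaconis (1981). Depth two gives all POLECs. For smooth densities, Kogure's result says that further depth gains nothing to first order. We ask what depth is needed when smoothness is relaxed.

Earlier work on rough functions allows free knots or trees of growing depth. Rice (1969) used graded knots near a power singularity, and Burchard and Hale (1975) obtained deterministic counterparts of (1.1) for optimal meshes. Adaptive dyadic division goes back to Birman and Solomyak (1967). Baraud and Birgé (2009) and Devroye and Hamdan (2022) give rates for tree histograms under variation or monotonicity conditions. We know of no earlier lower bound for $\mathscr P_r$ with $r\ge2$, other than those valid for all partitions.

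Our main results concern the class $\mathscr F_\alpha$, $3/4<\alpha\le1$, of densities satisfying

(V) the total variation of $f$ on $[x,1]$ is $O(x^{\alpha-1})$ as $x\downarrow0$.

Thus $\mathscr F_1$ consists of the densities of bounded variation, and $\mathscr F_\alpha$ contains every nonincreasing density that is $O(x^{\alpha-1})$. The derivative in (1.1) is taken almost everywhere. The restriction on $\alpha$ is needed because $K(f)=\infty$ for $f(x)=\alpha x^{\alpha-1}$ when $\alpha\le3/4$.

## 2. Asymptotic behaviour of MISE at a fixed depth.

When does depth $r$ reach the bound (1.1)? The answer depends on the single number

$$\beta_r:=(2\alpha-1)(1+\alpha+\dots+\alpha^{r-1}).$$

**THEOREM 1.** *Let $3/4<\alpha\le1$ and $r\ge1$. Every $f\in\mathscr F_\alpha$ has $K(f)<\infty$ and satisfies* (1.1). *The relation*

$$R_r(n)=\big(K(f)+o(1)\big)n^{-2/3}\tag{2.1}$$

*holds for every $f\in\mathscr F_\alpha$ if and only if $\beta_r>2$.*

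For $\alpha=1,\ 0.9,\ 0.85,\ 0.8$ and $0.76$, the least sufficient depths are $3,\ 3,\ 4,\ 5$ and $10$. The depth tends to infinity as $\alpha\downarrow3/4$. So no fixed number of divisions serves all the densities for which Kogure's formula is true.

Four propositions make up the theorem. The first two give the formula and the sufficiency of the condition.

**PROPOSITION 1.** *If $f$ is square integrable and differentiable almost everywhere, then $\liminf n^{2/3}R(n)\ge K(f)$.*

**PROPOSITION 2.** *Let $f\in\mathscr F_\alpha$. Then $K(f)<\infty$. If $\beta_r>2$, then $\limsup n^{2/3}R_r(n)\le K(f)$. If $\beta_r\le2$, then $R_r(n)=O(n^{-\beta_r/(1+\beta_r)})$.*

For $\alpha<1$ the last rate is attained by a beta density, and below the threshold we can give the constant. For an interval $C$, let $f_C$ be the mean of $f$ on $C$ and put $B(C):=\int_C(f-f_C)^2$.

**PROPOSITION 3.** *Let $f(x)=\alpha x^{\alpha-1}$ with $3/4<\alpha<1$. Put $\beta:=\beta_r$, $e_i:=(2\alpha-1)\alpha^{r-i}$ and $B_\alpha:=\sum_{j\ge0}B([j,j+1])$, where $f$ is extended to $(0,\infty)$ by the same formula. If $\beta<2$, then*

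$$R_r(n)\sim(1+\beta)\Big(B_\alpha\prod_{i=1}^re_i^{-e_i}\Big)^{1/(1+\beta)}n^{-\beta/(1+\beta)}.\tag{2.2}$$

*If $\beta=2$, then $\liminf n^{2/3}R_r(n)>K(f)$.*

Since $\beta_2<2$ for all $\alpha<1$, POLECs miss the rate $n^{-2/3}$ for each of these densities. At $\alpha=0.8$ their rate is $n^{-27/52}$.

For $\alpha=1$ we have $\beta_r=r$, so POLECs lie exactly at the threshold. They keep the rate but can lose an arbitrarily large factor.

**PROPOSITION 4.** *There is a continuous singular distribution function $G$ on $I$ with $\int_IG=1/2$ such that, for $0<\lambda\le1$ and $0\le\varepsilon\le1/2$, the density*

$$f(x)=1+\lambda\big(G(x)-\tfrac12\big)+\varepsilon\big(x-\tfrac12\big)$$

*satisfies $K(f)\le\varepsilon^{2/3}$ and $\limsup n^{2/3}R_2(n)\ge\lambda^{2/3}/64$.*

Theorem 1 now follows. As $\beta_r>2$ for large $r$, Propositions 1 and 2 give (1.1), and they give (2.1) whenever $\beta_r>2$. Necessity comes from Proposition 3 if $\alpha<1$. If $\alpha=1$, it comes from Proposition 4 with small $\varepsilon$, since $R_1\ge R_2$.

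Within $\mathscr F_1$, a singular continuous part is the only obstacle to POLECs. Jumps do no harm, even if they are dense.

**THEOREM 2.** *Let $f$ have bounded variation and let $f\le U$. Let $v_c$ be the total variation of the singular continuous part of $f$. Then*

$$\limsup n^{2/3}R_2(n)\le K(f)+2(Uv_c^2)^{1/3}.$$

*In particular,* (2.1) *holds with $r=2$ if $v_c=0$.*

Proposition 4 shows that the power $v_c^{2/3}$ is sharp.

We turn to step densities, which Kogure's conditions exclude. For them $R(n)=O(1/n)$, and the risk at a fixed depth is decided by how closely division points approach the jumps. Put $\Lambda_1:=1$ and, for $k\ge2$,

$$\Lambda_k(x):=(\log x)^{\delta_k}(\log\log x)^{3/2},\qquad \delta_k:=u_k\log u_k-u_k+1,\qquad u_k:=\frac{k-1}{\log k}.$$

**THEOREM 3.** *Fix $r\ge2$, $J\ge1$ and $\eta,\varepsilon\in(0,1)$. Let $\Lambda:=\Lambda_r$ if $J=1$ and $\Lambda:=\Lambda_{r-1}$ if $J\ge2$. Put*

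$$\gamma:=2r-1+1/J,\qquad \rho_n:=\big(\Lambda(n)\,n^{-\gamma}\big)^{1/(1+\gamma)}.$$

*There are $c>0$ and, for each large $n$, a set $\Theta_n\subset I^J$ of Lebesgue measure at least $1-\varepsilon$ with the following property. Let $f$ be a step density with $\eta\le f\le1/\eta$ and with $J$ jumps, each of absolute size at least $\eta$, at positions $(\theta_1,\dots,\theta_J)\in\Theta_n$. Then*

$$c\rho_n\le R_r(n)\le\rho_n/c.$$

For POLECs the order is $n^{-(3J+1)/(4J+1)}$ when $J\ge2$. When $J=1$ it is

$$n^{-4/5}(\log n)^{\delta_2/5}(\log\log n)^{3/10},\qquad\delta_2=0.086\ldots.$$

The logarithms arise because the denominator of a division point is a product of $r$ small integers. Such products were counted by Ford (2008) and Koukoulopoulos (2010, 2014). Closely related sets of fractions were counted by Haynes and Homma (2009) and Koukoulopoulos (2010). Chan (2008) studied the approximation of most real numbers by fractions with two such factors, up to an arbitrarily small loss in the exponent. We need the exact order of the typical distance, which is found in Lemma 3 below.

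Kogure raised the question of choosing a POLEC from the data. For densities bounded above and below, such a choice gains at most a constant factor, apart from a small remainder.

**THEOREM 4.** *Let $\eta\le f\le1/\eta$ and $n\ge2$. There is $c>0$, depending only on $\eta$ and $r$, such that with probability at least $1-1/n$,*

$$\mathrm{ISE}(n,Q)\ge c\,\mathrm{MISE}(n,Q)-\frac{\log n}{cn}$$

*simultaneously for all $Q\in\mathscr P_r$ whose cells have width at least $1/n$.*

Hence the lower bounds in Proposition 4 and Theorem 3 hold, with smaller constants, for every data-driven choice among such partitions. In particular, take $\lambda=1$ and $\varepsilon>0$ small in Proposition 4. No rule that selects a POLEC with cells of width at least $1/n$ attains (1.1) for this continuous increasing density.

## 3. Proofs.

We write $a\lesssim b$ if $a=O(b)$, and $a\asymp b$ if also $b=O(a)$. The distance from $x$ to the nearest integer is $\|x\|$.

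The *cost* of a cell is $L(C):=B(C)+f_C/n$. Let $L(Q)$ and $B(Q)$ be the sums of $L(C)$ and $B(C)$ over the cells of $Q$. The binomial variance formula gives

$$\mathrm{MISE}(n,Q)=L(Q)-\frac1n\sum_{C\in Q}f_C^2|C|.$$

The last sum is at most $\int f^2$, so we may replace MISE by $L$ in all the asymptotic statements. Let $L_k(\Delta)$ be the infimum of the cost of a partition of an interval $\Delta$ made by $k$ rounds of division.

Suppose that $f$ is differentiable at $x$, that $|C|\to0$ and that $\operatorname{dist}(x,C)=O(|C|)$. Then $f$ differs from its tangent at $x$ by $o(|C|)$ on $C$. Therefore

$$\frac{n^{2/3}L(C)}{|C|}=\frac{(f'(x)^2+o(1))\,t^2}{12}+\frac{f(x)+o(1)}t,\qquad t:=n^{1/3}|C|.\tag{3.1}$$

Note also that

$$\kappa(x)=\inf_{t>0}\big\{f'(x)^2t^2/12+f(x)/t\big\}.\tag{3.2}$$

**LEMMA 1.** *Let $\Delta$ have width $w$. Suppose that on its interior $f\le U$ and $f$ has variation $v$. Then*

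$$L_0(\Delta)\le\frac{wv^2}4+\frac Un,\qquad L_1(\Delta)\le v\Big(\frac{Uw}n\Big)^{1/2}+\frac Un,\qquad L_2(\Delta)\le\frac{2(Uv)^{2/3}w^{1/3}}{n^{2/3}}+\frac Un.$$

PROOF. We may assume $U>0$. The first bound holds because $f$ is within $v/2$ of a constant. Applying it to $m$ equal parts gives $L_1\le wv^2/(4m)+mU/n$. Let $m$ be the least integer exceeding $v(wn/(4U))^{1/2}$ to obtain the second bound. Applying that bound to $m$ equal parts gives $L_2\le v(Uw/(mn))^{1/2}+mU/n$. Now let $m$ be the least integer exceeding $(v^2wn/U)^{1/3}$. □

**LEMMA 2.** *Divide $I$ into blocks of width $w$, where $n^{1/3}w\to T\in(0,\infty)$. Let $\Delta_n(x)$ be the block containing $x$. If $f$ is differentiable at $x$, then*

$$\limsup n^{2/3}L_1(\Delta_n(x))/w\le\kappa(x)+f(x)/T.$$

PROOF. Given $t>0$, divide the block into $\lceil T/t\rceil$ parts. By (3.1), the upper limit is at most $f'(x)^2t^2/12+f(x)/t+f(x)/T$. Apply (3.2). □

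**PROOF OF PROPOSITION 1.** Take any partitions $Q_n$, and let $C_n(x)$ be the cell of $Q_n$ containing $x$. By Fatou's lemma it is enough to show that

$$\liminf n^{2/3}L(C_n(x))/|C_n(x)|\ge\kappa(x)\tag{3.3}$$

wherever $f$ is differentiable and $\kappa(x)>0$. Along a subsequence on which $|C_n(x)|\to0$, this follows from (3.1) and (3.2).

Along a subsequence on which $|C_n(x)|$ is bounded below, the cell contains an interval with endpoint $x$ and a fixed small length. Since $f'(x)\ne0$ and $B$ increases with the interval, $B(C_n(x))$ is bounded below. The ratio in (3.3) then tends to infinity. □

**PROOF OF PROPOSITION 2.** Put $\tau:=(4\alpha-3)/3>0$. Condition (V) implies $f(x)\lesssim x^{\alpha-1}$. By Hölder's inequality $\int_{x/2}^x\kappa\lesssim x^\tau$, so $K(f)<\infty$.

First, consider the blocks $\Delta_j=[jw,(j+1)w]$, $j\ge1$, contained in $[w,y]$. We claim that

$$\sum_jL_k(\Delta_j)\lesssim\frac{y^\alpha}{nw}+\begin{cases}w^{2\alpha-1},&k=0,\\ (w^{3\alpha-2}/n)^{1/2},&k=1,\\ y^\tau n^{-2/3},&k\ge2.\end{cases}\tag{3.4}$$

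Apply Lemma 1 with bounds $U_j\lesssim(jw)^{\alpha-1}$ and variations $v_j$. We have $\sum U_j\lesssim y^\alpha/w$ and $\sum v_j\lesssim w^{\alpha-1}$, which settles $k=0$ and $k=1$.

For $k\ge2$, group the indices $2^i\le j<2^{i+1}$ and put $x=2^iw$. In one group, $\max U_j$ and $\sum v_j$ are both $O(x^{\alpha-1})$, and the total width is at most $x$. Hölder's inequality gives $\sum(U_jv_j)^{2/3}w^{1/3}\lesssim x^\tau$. Summing over the groups proves (3.4).

Second, we construct the partition. Put $\sigma_0:=0$ and $\sigma_i:=1+\alpha\sigma_{i-1}$, so that $\beta_r=(2\alpha-1)\sigma_r$. Given an integer $M\ge1$, let

$$m_i:=\lceil M^{\alpha^{i-1}}\rceil,\qquad w_0:=1,\qquad w_i:=w_{i-1}/m_i.$$

Then $w_i\asymp M^{-\sigma_i}$ and $w_{i-1}^\alpha/w_i\asymp M$. In round $i$, divide $[0,w_{i-1}]$ into $m_i$ parts. The parts lying in $[w_i,w_{i-1}]$ have $r-i$ rounds left, and we use them as in (3.4).

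We have $w_r^{2\alpha-1}\asymp M^{-\beta_r}$. Direct calculation gives

$$(3\alpha-2)\sigma_{r-1}-(\beta_r-1)=2(1-\alpha)\alpha^{r-1}\ge0,$$

and hence

$$(w_{r-1}^{3\alpha-2}/n)^{1/2}\lesssim(M^{-\beta_r}\cdot M/n)^{1/2}\le M^{-\beta_r}+M/n.$$

It follows that, for $1\le i\le r$, the cost of $[w_i,w_{i-1}]$ is

$$O\big(M/n+M^{-\beta_r}+w_{i-1}^\tau n^{-2/3}\big).\tag{3.5}$$

The remaining cell $[0,w_r]$ costs $O(w_r^{2\alpha-1}+w_r^{\alpha-1}/n)=O(M^{-\beta_r}+M/n)$. If $\beta_r\le2$, the choice $M=\lceil n^{1/(1+\beta_r)}\rceil$ gives the stated rate.

Lastly, let $\beta_r>2$, so that $r\ge3$. Fix $T>0$ and $y\in(0,1)$, and take $M=\lceil n^{1/3}/T\rceil$. We bound the cost of three kinds of first-round blocks. The implied constants do not depend on $T$ or $y$.

By (3.5) for $i\ge2$ and the bound for $[0,w_r]$, the block $[0,w_1]$ costs at most $(O(1/T)+o(1))n^{-2/3}$. By (3.4), the blocks contained in $[w_1,y]$ cost at most $(O(1/T+y^\tau)+o(1))n^{-2/3}$.

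For large $n$ the other blocks lie in $[y/2,1]$, where $f$ has bounded variation and is at most some $U$. On such a block $\Delta$, with variation $v_\Delta$, put $\chi_n:=n^{2/3}L_2(\Delta)/w_1$. Put $\chi_n:=0$ elsewhere. Lemma 1 gives

$$\chi_n\le2(Uv_\Delta/w_1)^{2/3}+U/(n^{1/3}w_1).$$

Since $\sum v_\Delta$ is bounded, the $\chi_n$ are bounded in $L^{3/2}(I)$ and so are uniformly integrable. Lemma 2 and the reverse Fatou inequality give $\limsup\int\chi_n\le K(f)+1/T$. Add the three bounds, and let $y\to0$ and $T\to\infty$. □

**PROOF OF PROPOSITION 3.** The series for $B_\alpha$ converges because its terms are $O(j^{2\alpha-4})$. For $Q\in\mathscr P_r$, let $[0,w_i]$ be the leftmost cell after round $i$. Put $m_i:=w_{i-1}/w_i$ and $V_i:=w_{i-1}^\alpha/w_i$. Then

$$w_r^{2\alpha-1}=\prod_{i=1}^rV_i^{-e_i},\qquad\sum_{i=1}^re_i=\beta.\tag{3.6}$$

By the weighted inequality of arithmetic and geometric means,

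$$\Phi:=\frac1n\sum_iV_i+B_\alpha\prod_iV_i^{-e_i}\ge(1+\beta)\xi,\qquad\xi:=\Big(B_\alpha\prod_i(ne_i)^{-e_i}\Big)^{1/(1+\beta)},\tag{3.7}$$

with equality when $V_i=ne_i\xi$ for all $i$. Put $M:=n\xi$, so that $\xi\asymp M^{-\beta}$.

*Lower bound.* The means $f_C$ of the $m_i$ parts of $[0,w_{i-1}]$ sum to $V_i$. Without the first part they sum to $V_i(1-m_i^{-\alpha})$. Subdividing a cell cannot reduce the sum of the means. Using also the homogeneity of $f$ on $[0,w_{r-1}]$, we obtain

$$\sum_{C\in Q}f_C\ge\max\Big\{\max_iV_i,\ \sum_iV_i(1-m_i^{-\alpha})\Big\},\qquad B(Q)\ge w_r^{2\alpha-1}\sum_{j<m_r}B([j,j+1]).\tag{3.8}$$

Suppose $L(Q)=O(\xi)$ along a sequence of sample sizes. Then (3.6) and (3.8) give $V_i\lesssim M$ and $\prod V_i^{e_i}\gtrsim M^\beta$. Hence $V_i\asymp M$ for every $i$, and by induction

$$m_i=V_iw_{i-1}^{1-\alpha}\asymp M^{\alpha^{i-1}}\to\infty.\tag{3.9}$$

Now (3.7) and (3.8) give $L(Q)\ge(1-o(1))(1+\beta)\xi$. This is the lower bound in (2.2).

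If $\beta=2$, then $\xi\asymp n^{-2/3}$. Along any sequence as above, the cell $[0,w_r]$ shrinks to a point and has $B([0,w_r])\ge cn^{-2/3}$ for some $c>0$. By (3.3) and Fatou's lemma, the other cells cost at least $(K(f)-o(1))n^{-2/3}$. Thus $\liminf n^{2/3}R_r(n)>K(f)$.

*Upper bound.* Let $\beta<2$. Choose $m_i:=\lceil ne_i\xi\,w_{i-1}^{1-\alpha}\rceil$ successively. As in (3.9), $m_i\to\infty$, so $V_i\sim ne_i\xi$. The cells in $[0,w_{r-1}]$ cost at most $B_\alpha w_r^{2\alpha-1}+V_r/n$.

For $i<r$, consider a block $\Delta=[x,x+w_i]$ with $x=jw_i$ and $1\le j<m_i$. Since $f$ and $|f'|$ decrease, division into $m$ parts costs at most $f'(x)^2w_i^3/(12m^2)+mf(x)/n$. Rounding up the best real $m$ gives

$$L_1(\Delta)\le\kappa(x)w_in^{-2/3}+f(x)/n.$$

Both $\kappa$ and $f$ decrease, so the sum over $j$ is at most $K(f)n^{-2/3}+V_i/n$. The total cost is therefore at most $\Phi+O(n^{-2/3})\sim(1+\beta)\xi$. □

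**PROOF OF PROPOSITION 4.** Put $l_0:=1$ and $l_k:=2^{-k-2}l_{k-1}^2$. Starting from $I$, replace each interval of generation $k-1$ by its two end intervals of length $l_k$. Let $G$ give mass $2^{-k}$ to each interval of generation $k$. It is continuous and singular, and $\int G=1/2$ by symmetry. So $f$ is a density with $f\ge1/4$ and $f'=\varepsilon$ almost everywhere. Jensen's inequality gives $K(f)\le\varepsilon^{2/3}$.

Fix $k\ge1$ and write $l:=l_k$, $v:=2^{-k}$. The $1/v$ midpoints of the intervals of generation $k$ are more than $l_{k-1}/2\ge4l$ apart.

Let $x$ be one of them. Then $G$ is constant on $[x,x+l/4]$ and rises by $v/2$ on $[x+l/4,x+l/2]$. Hence $f(y+l/2)-f(y)\ge\lambda v/2$ for $y\in[x,x+l/4]$. For every constant $a$,

$$\int_x^{x+l}(f-a)^2\ge\lambda^2v^2l/32,\tag{3.10}$$

provided that $[x,x+l]\subset I$. The same holds on $[x-l,x]$.

Let $Q\in\mathscr P_2$ have $N$ cells and first-round blocks of width $w$.

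*Case 1. At least half of the midpoints lie in cells of width at least $2l$.* The cell of such a midpoint contains $[x,x+l]$ or $[x-l,x]$. These intervals are disjoint for different midpoints. By (3.10), $B(Q)\ge\lambda^2vl/64$.

*Case 2. At least half lie in cells of width less than $2l$.* A block containing such a cell has at least $w/(2l)$ cells. If $w\le l_{k-1}/2$, these blocks are distinct for different midpoints. Then $N\ge w/(4vl)$ and $N\ge1/w$, so $N\ge(4vl)^{-1/2}$. If $w>l_{k-1}/2$, a single block gives $N\ge l_{k-1}/(4l)=(4vl)^{-1/2}$. In either event

$$L(Q)\ge N/(4n)\ge(vl)^{-1/2}/(8n).$$

Take $n=\lceil\lambda^{-2}(vl)^{-3/2}\rceil$. As $k\to\infty$, both $\lambda^2vl$ and $(vl)^{-1/2}/n$ are asymptotic to $\lambda^{2/3}n^{-2/3}$. The two cases give the result. □

**PROOF OF THEOREM 2.** Take $f$ right continuous, and fix $T,\varepsilon,\eta>0$. Choose finitely many jump points $\theta_j\in(0,1)$, with jumps $s_j$, so that the other jumps have total absolute size at most $\varepsilon$.

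We first choose the blocks. Call $t$ *good* if any $P$ consecutive integers include an $m$ with $\|mt\|<\eta^2$. For large $P$, each rational $\theta_j$ is good. If $\theta_j$ is irrational, its first $P$ multiples are $(\eta^2/2)$-dense modulo one for large $P$, and then all $t$ near $\theta_j$ are good. Fix such a $P$.

For every $\zeta>0$, the integers $a$ with $\max_j\|(a-1)\theta_j\|<\zeta$ have bounded gaps, because a rotation of a torus is uniformly recurrent. If $\zeta$ is small, the fractional part of $a\theta_j$ is then good for all $j$. Indeed it equals $\theta_j$ when $\theta_j$ is rational, and it is close to $\theta_j$ otherwise. Choose such an $a=n^{1/3}/T+O(1)$ and use blocks of width $w=1/a$.

Next consider the block containing $\theta_j$. The relative position of $\theta_j$ in it is good. We can therefore divide it into $m=\eta n^{1/3}+O(1)$ parts so that a division point lies within $\eta^2w/m$ of $\theta_j$. On this block, $f$ is the sum of $s_j1\{x\ge\theta_j\}$ and a function whose variation tends to zero. The cost of the block is at most

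$$\big(2s_j^2\eta^2+o(1)\big)\frac wm+\frac{Um}n=\big(2s_j^2T\eta+U\eta+o(1)\big)n^{-2/3}.\tag{3.11}$$

On any other block $\Delta$ the variation of $f$ is at most $\int_\Delta|f'|+v^*_\Delta$, where $\sum v^*_\Delta\le v_c+\varepsilon$. Put $T_n:=n^{1/3}w$. On these blocks define

$$\chi_n:=\big\{n^{2/3}L_1(\Delta)-(UT_n)^{1/2}v_\Delta^*\big\}_+\big/w,$$

and put $\chi_n:=0$ elsewhere. By Lemma 1,

$$\chi_n\le(UT_n)^{1/2}\,w^{-1}\int_\Delta|f'|+U/T_n.$$

Block averages of an integrable function are uniformly integrable. So Lemma 2 gives $\limsup\int\chi_n\le K(f)+1/T$. Add (3.11), and let $\eta\to0$ and then $\varepsilon\to0$. We obtain

$$\limsup n^{2/3}R_2(n)\le K(f)+1/T+(UT)^{1/2}v_c.$$

Take $T=(Uv_c^2)^{-1/3}$ if $v_c>0$. If $v_c=0$, let $T\to\infty$ and use Proposition 1. □

For Theorem 3 we need one result from number theory. Let $A(M_1,\dots,M_k)$ be the set of products $m_1\cdots m_k$ of positive integers $m_i\le M_i$. For fixed $k$ and large $M$,

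$$|A(M_1,\dots,M_k)|\asymp M_1\cdots M_k/\Lambda_k(M)\quad\text{uniformly for }M^{1/2}\le M_i\le M.\tag{3.12}$$

This is trivial for $k=1$. For $k\ge2$ it is Theorem 1.1 of Koukoulopoulos (2014) combined with Theorem 1.2 there, the latter being due to Ford (2008) and Koukoulopoulos (2010). Write $A_k:=A(M,\dots,M)$, with $k$ entries.

Define an index set $\Omega$ and denominators $q_j(\omega)$ as follows. If $J=1$, let $\Omega:=A_r$ and $q_1(\omega):=\omega$. If $J\ge2$, let

$$\Omega:=\{1,\dots,M\}\times A_{r-1}^J,\qquad q_j(a,b_1,\dots,b_J):=ab_j.$$

Put

$$D_M(\theta):=\min_{\omega\in\Omega}\,\max_j\,\operatorname{dist}\big(\theta_j,\,q_j(\omega)^{-1}\mathbb Z\big).$$

**LEMMA 3.** *Let $\theta$ be uniform on $I^J$, and let $\gamma$ and $\Lambda$ be as in Theorem 3. For each $\varepsilon>0$ there is $c>0$ such that, for all large $M$,*

$$P\big\{c\le D_M(\theta)M^\gamma/\Lambda(M)\le1/c\big\}\ge1-\varepsilon.$$

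PROOF. First we show that, for $b$ uniform on $A_k$,

$$Eb\asymp M^k,\qquad P(g\mid b)\lesssim g^{-2/3}\quad(g\ge1).\tag{3.13}$$

If $b\le(M/u)^k$, then $b\in A(M/u,M,\dots,M)$. By (3.12) this has probability $O(1/u)$ for $1\le u\le M^{1/2}$, which proves the first relation.

If $g\mid b$, then $b/g\in A(M/g_1,\dots,M/g_k)$ for one of the $O(g^{1/3})$ factorizations $g=g_1\cdots g_k$. So (3.12) gives the second relation for $g\le M^{1/2}$. For larger $g$ there are at most $M^k/g$ multiples of $g$ in $A_k$, and $\Lambda_k(M)/g\lesssim g^{-2/3}$.

For $\omega$ uniform on $\Omega$, (3.13) and the divisor bound give $P(g\mid q_j)\lesssim g^{-1/2}$. When $J\ge2$ we also have

$$P\{\gcd(b_1,\dots,b_J)>z\}\lesssim\sum_{g>z}g^{-4/3}\lesssim z^{-1/3}.$$

Now work on the torus $(\mathbb R/\mathbb Z)^J$. A *candidate* is an $\omega\in\Omega$ together with residues $p_j$ modulo $q_j(\omega)$. Its location is $x=(p_j/q_j)_{j\le J}$. By (3.12) and (3.13), the number of candidates is

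$$Z:=\sum_\omega\prod_jq_j(\omega)\asymp|\Omega|M^{rJ}\asymp\big(M^\gamma/\Lambda(M)\big)^J.$$

Fix $t>0$ and centre a cube of side $h:=tZ^{-1/J}$ at each location. The union bound gives

$$P(D_M\le h/2)\le t^J.\tag{3.14}$$

For the other direction we use a second moment. Fix $z\ge1$. Call a candidate *admissible* if $\gcd(p_j,q_j)\le z$ for every $j$ and, when $J\ge2$, also $\gcd(b_1,\dots,b_J)\le z$. For given $q_j$, the proportion of $p_j$ that violate the first requirement is at most $\sum_{g\mid q_j,\,g>z}1/g$. The bounds above show that $O(z^{-1/3}Z)$ candidates are inadmissible. Let $Y$ count the admissible candidates whose cubes contain $\theta$. Then

$$EY\ge\big(1-O(z^{-1/3})\big)t^J.$$

For large $M$, $EY^2$ is the sum of $\prod_j(h-\|x_j-x_j'\|)_+$ over ordered pairs of admissible candidates. Split this sum according to the set $S:=\{j:x_j=x_j'\}$.

For a coordinate outside $S$ we use the elementary overlap bound of Duffin and Schaeffer (1941) in the following form. Let $d:=\operatorname{lcm}(q,q')$. The difference $p/q-p'/q'$ takes each value $i/d$ modulo one exactly $qq'/d$ times. Hence

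$$\sum_{p/q\ne p'/q'}\big(h-\|p/q-p'/q'\|\big)_+\le\frac{2qq'}d\sum_{i\ge1}(h-i/d)_+\le h^2qq'.$$

For a coordinate $j\in S$, the sum over $p_j,p_j'$ is at most $hq_j$. Moreover, admissibility forces $q_j'=q_jg'/g$ with $g,g'\le z$. This leaves at most $z^2$ values of $q_j'$ for each $q_j$.

*Case 1. $S$ is empty.* The contribution is at most $(h^JZ)^2=t^{2J}$.

*Case 2. $S=\{1,\dots,J\}$.* Given $\omega$, there are at most $z^{2J}$ vectors $(q'_j)$. Each comes from at most $z$ admissible $\omega'$, since for $J\ge2$ we have $a'=\gcd(q'_1,\dots,q_J')/\gcd(b'_1,\dots,b'_J)$. The contribution is at most $z^{2J+1}t^J$.

*Case 3. $0<|S|<J$.* Given $\omega$, choose the $q_j'$ for $j\in S$. Then $a'$ must divide one of them, so it has $M^{o(1)}$ possible values. The $b_j'$ with $j\notin S$ are free. The contribution is at most

$$t^Jz^{2J}M^{o(1)}\big(|A_{r-1}|\,hM^r\big)^{J-|S|}.$$

This tends to zero, because $|A_{r-1}|\,hM^r\asymp tM^{-1/J}$.

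By the Cauchy–Schwarz inequality, for large $z$,

$$\liminf_{M\to\infty}P(D_M\le h/2)\ge\liminf_{M\to\infty}\frac{(EY)^2}{EY^2}\ge\frac{1-O(z^{-1/3})}{1+z^{2J+1}t^{-J}}.$$

The right side approaches one if we take $z$ large and then $t$ large. Together with (3.14) for small $t$, this proves the lemma. □

**PROOF OF THEOREM 3.** Let $M:=\lceil(n\Lambda(n))^{1/(1+\gamma)}\rceil$. Then $M/n\asymp\Lambda(M)M^{-\gamma}\asymp\rho_n$. By Lemma 3 there are a fixed $s>0$ and a set $\Theta_n$ of measure at least $1-\varepsilon$ with two properties. On $\Theta_n$ we have $D_M(\theta)\asymp\rho_n$, and the points $0,1,\theta_1,\dots,\theta_J$ are more than $s$ apart.

Let $Q\in\mathscr P_r$. If it has more than $M$ cells, then $L(Q)\ge\eta M/n$. Otherwise every division is into at most $M$ parts. Let $a$ be the number of parts in the first round. The endpoints of the cell containing $\theta_j$ lie in $(ab_j)^{-1}\mathbb Z$ for some $b_j\in A_{r-1}$. So for some $j$, both endpoints are at least $D_M$ away from $\theta_j$. This gives $B(Q)\ge\frac12\eta^2\min(D_M,s)$. In both cases $L(Q)\gtrsim\rho_n$.

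Conversely, take denominators $ab_j$ that attain $D_M$, with $a\le M$ and $b_j\in A_{r-1}$. Divide $I$ into $\lceil1/s\rceil a$ blocks, so that no block contains two jumps. Write $b_j$ as a product of $r-1$ integers not exceeding $M$, and divide the cell containing $\theta_j$ by these integers in turn.

The final cell containing $\theta_j$ belongs to a grid that refines $(ab_j)^{-1}\mathbb Z$. It therefore has an endpoint within $D_M$ of $\theta_j$. The density is constant on all cells without a jump, and there are $O(M)$ cells. Thus $L(Q)\lesssim D_M+M/n\lesssim\rho_n$. □

**PROOF OF THEOREM 4.** We have $\mathrm{ISE}(n,Q)=B(Q)+W(Q)$, where

$$W(Q):=\sum_{C\in Q}\big(F_n(C)-F(C)\big)^2/|C|.$$

By the Cauchy–Schwarz inequality, $W$ does not decrease under refinement.

First fix a partition $Q'$ with $k$ cells, each of width at least $1/n$. Its cell counts $Y_C$ have means $\mu_C\ge\eta$, and

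$$W(Q')\ge\frac\eta n\sum_C(Y_C-\mu_C)^2/\mu_C.$$

Suppose for the moment that the counts are independent Poisson variables. Their fourth central moments are at most $(3+1/\eta)\mu_C^2$. By the Paley–Zygmund inequality, each term of the sum is at least $1/2$ with probability at least $p:=1/(12+4/\eta)$. By Chernoff's bound, the sum is below $pk/4$ with probability at most $e^{-pk/8}$. Conditioning the total count to equal $n$ multiplies probabilities by at most $3\sqrt n$. For the actual sample, therefore,

$$P\{W(Q')<\eta pk/(4n)\}\le3\sqrt n\,e^{-pk/8}.\tag{3.15}$$

Choose $d\ge2$ with $(r/d)\log(ed)\le p/16$. Let $Q\in\mathscr P_r$ have $N_i$ cells after round $i$, and suppose $N_r>d^r$. There is a last $i$ with $N_i\ge dN_{i-1}$. Let $Q'$ be the partition after that round and put $k:=N_i$. Then $k\ge N_r/d^r$.

The partition $Q'$ is determined by its division numbers, listed round by round from left to right. This list has length at most $rk/d$ and sum at most $rk$. For given $k$, the number of possible $Q'$ is thus at most

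$$\sum_{j\le rk/d}\binom{rk}j\le(ed)^{rk/d}\le e^{pk/16}.$$

Sum (3.15) over these partitions and over all $k$ exceeding a sufficiently large multiple of $\log n$. With probability at least $1-1/n$, every $Q$ in the theorem then satisfies

$$N_r=O(\log n)\qquad\text{or}\qquad W(Q)\ge\eta pN_r/(4d^rn).$$

Since $\mathrm{MISE}(n,Q)\le B(Q)+N_r/(\eta n)$, the theorem follows. □
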